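# On the Accuracy Limits of Learned Sketches for ℓ_p and Huber Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned sketch is a linear map fitted to a distribution of inputs. We ask how many rows it needs for $(1+\varepsilon)$-approximate regression in the case most favorable to learning: the $n\times d$ design matrix is fixed and known, only the response varies, and any decoder is allowed. For least squares, $d$ rows then give the exact answer. For other losses, we prove the following worst-case bounds, jointly in $d$ and sufficiently small $\varepsilon$.

- Every even, convex, non-quadratic loss that vanishes at $0$ and has polynomial growth needs $\Omega(d/\varepsilon)$ rows. The $\ell_1$ and Huber losses need $\Omega(d/\varepsilon^2)$. Hence row sampling is optimal, up to logarithms, for $\ell_p$ with $1\le p<2$. We match the Huber bound up to $\mathrm{polylog}(n/\varepsilon)$.
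- For fixed $2<p\le4$, the optimal number of rows is $\tilde\Theta(d/\varepsilon)$. For fixed $p\ge4$ it is $\tilde\Theta(d^{p/2-1}/\varepsilon^{p-3})$.
- For fixed $p>2$ and $d\ge C_p\log(1/\varepsilon)$, a CountSketch with optimally learned positions and values needs $\tilde\Theta(d^{p/2}/\varepsilon^{p-1})$ rows, the same as row sampling.

## 1 Introduction

Sketching replaces a regression instance $(A,b)$ by $(SA,Sb)$, where $S$ has few rows. Indyk, Vakilian and Yuan [IVY19] proposed training $S$ on past inputs, for low-rank approximation. Liu, Liu, Vakilian, Wan and Woodruff [LLV+20] carried this idea to least squares, $\ell_p$ and Huber regression. They also optimized the positions of the nonzero entries of a CountSketch. Their evidence for learning in $\ell_p$ and Huber regression is experimental, and leaves open how much a better learner could gain.

To find the limit, we give the learner every advantage. The design $A$ never changes, the training data is unlimited, $S$ may be dense, and the decoder need not solve the sketched problem. For least squares the gain is then unbounded, since $S=A^\top$ gives zero error with $d$ rows. We show that this is special to least squares, and we find the optimal trade-off between size and accuracy for the other losses.

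**Table 1.1:** Optimal number of rows for a worst-case known design, for fixed $p$ and small $\varepsilon$. Factors $\mathrm{polylog}(d/\varepsilon)$ are omitted, or $\mathrm{polylog}(n/\varepsilon)$ for Huber. Starred entries assume $d\ge C_p\log(1/\varepsilon)$.

| Loss | Arbitrary sketch | At most one nonzero per column |
|---|---|---|
| $\ell_1$ | $d/\varepsilon^2$ | $d/\varepsilon^2$ |
| Huber | $d/\varepsilon^2$ | not determined here |
| $\ell_p$, $1<p<2$ | $d/\varepsilon$ | $d/\varepsilon$ |
| $\ell_p$, $2<p\le4$ | $d/\varepsilon$ | $d^{p/2}/\varepsilon^{p-1}$ (*) |
| $\ell_p$, $p\ge4$ | $d^{p/2-1}/\varepsilon^{p-3}$ | $d^{p/2}/\varepsilon^{p-1}$ (*) |

The upper bounds for $p<2$ and in the last column are known. We prove all the lower bounds and the remaining upper bounds. For example, $\ell_4$ regression takes $\tilde\Theta(d^2/\varepsilon^3)$ sampled rows but only $\tilde\Theta(d/\varepsilon)$ linear measurements.

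**Related work on regression.** The closest work is on *active* regression, where $A$ is known and individual entries of $b$ are read. The optimal number of entries is $\tilde\Theta(d/\varepsilon^2)$ for $p=1$ [CD21, PPP21], $\tilde\Theta(d/\varepsilon)$ for $1<p<2$ [MMWY22], and $\tilde\Theta(d^{p/2}/\varepsilon^{p-1})$ for $p>2$ [WY23]. For Huber, [MMWY22] reads $d^{4-2\sqrt2}\,\mathrm{poly}(\log n,1/\varepsilon)$ entries. Lower bounds for reading entries do not extend to linear sketches, as least squares already shows.

Li, Lin and Woodruff [LLW23] prove communication lower bounds with terms $d/\varepsilon^2$ and $d/\varepsilon$. Their instances hide information in $A$, and their second bound also holds at $p=2$, where it fails for a known design. Sharp bounds for oblivious least-squares sketches appear in [EW26]. Later work on learned sketches includes generalization bounds [BIW22] and faster ways to learn positions [LLL+23]. We credit individual techniques where we use them.

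## 2 Preliminaries

For a loss $G$ and a matrix $A$ with rows $a_i$, let $\mathrm{cost}(x)=\sum_iG(b_i-\langle a_i,x\rangle)$, and let $\mathrm{OPT}$ be its minimum. For $\ell_p$ regression, $G(y)=|y|^p$. By rescaling, we give the Huber loss threshold $1$, so $H(y)=y^2/2$ for $|y|\le1$ and $H(y)=|y|-1/2$ otherwise.

**Definition 2.1 (Scheme).** *An $m$-row scheme for $A$ is a random matrix $S\in\mathbb R^{m\times n}$ together with a decoder that maps $Sb$ to $\hat x\in\mathbb R^d$. Both may depend on $A$ and on shared randomness independent of $b$. The scheme succeeds if $\mathrm{cost}(\hat x)\le(1+\varepsilon)\mathrm{OPT}$.*

We say that $m$ rows *suffice* if every $A$ has such a scheme that succeeds with probability at least $9/10$ for each $b$. We say that $m$ rows are *necessary* if, for one design $A$ and one distribution of $b$, every scheme with fewer rows has success probability below $9/10$.

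Training data independent of the test response is part of the scheme's randomness, so the lower bounds cover all learning procedures. In their proofs we fix this randomness by averaging, and we take the rows of $S$ to be orthonormal.

**Notation.** Constants $c,C>0$, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on the loss. Throughout, $\varepsilon$ is below a sufficiently small constant of this kind. A tilde hides $\mathrm{polylog}(d/\varepsilon)$. We write $\psi(y)=|y|^{p-2}y$ and $\|v\|_Q^2=v^\top Qv$. The vector $r_X$ is $r$ with its entries outside $X$ set to zero.

For $p>2$ and real $r,f$, we use $|r|^{p-2}f^2\le|r|^p+|f|^p$ and the standard estimate (see [AKPS19])
$$c_0\big(|r|^{p-2}f^2+|f|^p\big)\le|r-f|^p-|r|^p+p\psi(r)f\le C_0\big(|r|^{p-2}f^2+|f|^p\big).\tag{2.1}$$

**Fact 2.2 (Matrix Bernstein [Tro12]).** *Let $X_k$ be independent, centered, symmetric $d\times d$ matrices with $\lambda_{\max}(X_k)\le R$ and $\|\sum_k\mathbb EX_k^2\|\le v$. Then $\Pr[\lambda_{\max}(\sum_kX_k)\ge s]\le d\exp(-s^2/(2v+2Rs/3))$.*

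**Fact 2.3 ([CD21, PPP21, MMWY22]).** *Reading a random set of entries of $b$, chosen from $A$ alone, gives a $(1+\varepsilon)$-approximation with probability $0.99$. The set has size $\tilde O(d/\varepsilon^2)$ for $p=1$ and $\tilde O(d/\varepsilon)$ for $1<p<2$.*

**Fact 2.4 (Lewis weights [BLM89, CP15]).** *Let $p>2$, and let $A$ have rank $d$ and no zero rows. There is a distribution $\mu$ on $[n]$ such that the rows $\tilde a_i=\mu_i^{-1/p}a_i$ satisfy $\tilde a_i^\top(\mathbb E_\mu\tilde a\tilde a^\top)^{-1}\tilde a_i=d$. Moreover, let $\hat{\mathbb E}$ average over $N\ge Cd^{p/2}\log_2^3(2d)$ independent samples from $\mu$. With probability $0.99$, $\hat{\mathbb E}|\langle\tilde a,x\rangle|^p\ge c\,\mathbb E_\mu|\langle\tilde a,x\rangle|^p$ for all $x$.*

## 3 Learned Sketches for General Convex Losses

**Theorem 3.1 (Least squares is the only exception).** *Let $G$ be even and convex, with polynomial growth and $G(0)=0$. If $G$ is not a multiple of $y^2$, then $\Omega(d/\varepsilon)$ rows are necessary, for every $d\ge1$.*

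The hard instances for sampling hide the solution in the means of blocks of $b$. One linear measurement per block reveals those means. We hide the solution in the *variances* instead. A non-quadratic loss responds to a change of variance, while a linear measurement learns about it no faster than a sample does.

Together with Fact 2.3, this settles the range $1<p<2$, which includes the $\ell_{1.5}$ task of [LLV+20].

## 4 Learned Sketches for ℓ₁ and Huber Regression

**Lower bound.** Here the optimum is governed by a majority of signs. We encode a Gap-Hamming-type instance, as [LLW23] does, but entirely in $b$. We then bound the information carried by real-valued measurements, in the spirit of [PW11].

**Theorem 4.1.** *For $\ell_1$ and Huber regression, $\Omega(d/\varepsilon^2)$ rows are necessary, for every $d\ge1$.*

**Sketching algorithm.** Fact 2.3 matches this bound for $\ell_1$. For Huber, we combine a net argument with the Lévy-process sketches of Pettie and Wang [PeW25].

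**Theorem 4.2.** *For Huber regression, $d\varepsilon^{-2}\,\mathrm{polylog}(n/\varepsilon)$ rows suffice.*

## 5 Learned Sketches for ℓ_p Regression with p > 2

**Theorem 5.1.** *Fix $p>2$ and let*
$$m^*=\begin{cases}d/\varepsilon,&2<p\le4,\\ d^{p/2-1}/\varepsilon^{p-3},&p\ge4.\end{cases}$$
*For every $d\ge1$, $\Omega(m^*)$ rows are necessary and $\tilde O(m^*)$ rows suffice.*

**Lower bound.** For $p\le4$ this is Theorem 3.1. For $p>4$ we plant a spike in $b$, as in [MMWY22, WY23], and cover it with Gaussian noise.

**Sketching algorithm.** We first sample rows. The following lemma is the bound of [WY23], in the form we need for approximate minimizers.

**Lemma 5.2.** *Sample $N=\lceil Cd^{p/2}\varepsilon^{1-p}\log_2^{p+1}(2d)\rceil$ rows of $(A,b)$, rescaled as in Fact 2.4. With probability $0.95$, every $(1+\varepsilon)$-approximation for the sampled problem is a $(1+O(\varepsilon))$-approximation for the original one.*

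We then apply the next result with $n=N$. Put
$$\Lambda=(n/\varepsilon)^{\max\{0,\,1-4/p\}},\qquad L=\lceil C\log(n/\varepsilon)\rceil.$$

**Proposition 5.3.** *For $p>2$, every design with $n$ rows has a scheme with $O(d\Lambda L^8/\varepsilon)$ rows and success probability $0.98$.*

We may assume that $A$ has full column rank and no zero rows. The decoder performs iterative refinement [AKPS19]. At the residual $r=b-Ax$, it needs the gradient $A^\top\psi(r)$ and an estimate of the curvature.

The obstacle to the optimal dependence on $\varepsilon$ is that rows which barely affect the solution can drown out important rows in a CountSketch bucket. We therefore store vectors $\sum_j\xi_jr_ja_j$, with random signs $\xi_j$. The decoder can then choose afterwards a direction in which the interfering rows are small. Post-processing of this kind appears in [KLM+14, MRWZ20].

For $z\in\mathbb R^n$, write $M_\gamma=\sum_j(z_j^2+\gamma^2)a_ja_j^\top$. Call $i$ *exposed in $z$* if $z_i\ne0$ and $z_i^2\,a_i^\top M_\gamma^{-1}a_i\ge1/2$ for $\gamma=2^{-L}\|z\|_\infty$.

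**Lemma 5.4 (Extraction).** *From $O(dL^4)$ non-adaptive linear measurements of $z$, a decoder can produce an output that agrees, except with probability $O(L2^{-L})$, with a random triple $(J,y,\varphi)$ such that:*

1. *$J\subseteq\mathrm{supp}(z)$ contains every exposed index.*
2. *$|y_i-z_i|\le|y_i|/4$ for $i\in J$.*
3. *Given $(J,y)$, the complex variables $\varphi_i$, $i\in J$, are uncorrelated, with $\mathbb E\varphi_i=\psi(z_i)$ and $\mathbb E|\varphi_i|^2\le C\psi(z_i)^2$.*

The main new step is that subsampling exposes the rows that matter. For $r\ne0$ define
$$t=(\varepsilon/n)^{1/p}\|r\|_p,\quad s_i=\max\{|r_i|,t\},\quad Q=\sum_is_i^{p-2}a_ia_i^\top,\quad\lambda_i=|r_i|^{p-2}\|a_i\|_{Q^{-1}}^2\le1.\tag{5.1}$$

**Lemma 5.5 (Exposure).** *Let $X$ contain each index independently with probability $\rho\ge2^{-L}$. Then*
$$\sum_i|r_i|^p\lambda_i\,\Pr\big[i\text{ is not exposed in }r_{X\cup\{i\}}\big]\le10\rho\Lambda\|r\|_p^p.$$

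Algorithm 1 combines the subsampling levels as in the recursive sketches of [BO13]. Each call uses its own independent block $S'$ of the sketch. All blocks are drawn in advance, since the decoder can compute $S'r=S'b-S'Ax$.

---

**Algorithm 1** SKETCHED-STEP

**Require:** $A$, a point $x$, and linear measurements of $r=b-Ax$

1. Repeat steps 2–5 independently $K=\lceil C\Lambda L^2/\varepsilon\rceil$ times.
2. Set $X_0=[n]$. For $0\le\ell<L$, keep each element of $X_\ell$ in $X_{\ell+1}$ with probability $1/2$.
3. For $0\le\ell<L$, apply Lemma 5.4 to $r_{X_\ell}$, obtaining a set $J_\ell$.
4. If $i$ first appears in $J_\ell$, set $W_i=2^\ell$ and take $y_i,\varphi_i$ from that level. If it never appears, set $W_i=0$.
5. Form $\mathrm{Re}\sum_iW_i\varphi_ia_i$ and $\sum_iW_i|2y_i|^{p-2}a_ia_i^\top$.
6. Let $\hat q$ and $\hat Q$ be the averages of these $K$ vectors and matrices.
7. **return** $x+\arg\min_v\{-p\langle\hat q,v\rangle+5(C_0+1)P(v)\}$, where $P(v)=v^\top\hat Qv+\|Av\|_p^p$.

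---

## 6 Learned CountSketch

Theorem 5.1 uses sketches with many nonzero entries per column. No choice of CountSketch positions and values can replace them.

**Theorem 6.1.** *Fix $p>2$ and let $d\ge C\log(1/\varepsilon)$. For schemes with at most one nonzero entry in each column of $S$, $\Omega(d^{p/2}/\varepsilon^{p-1})$ rows are necessary.*

Row sampling matches this up to logarithms, by Lemma 5.2. The reason for the bound is that a bucket can detect a spike but cannot tell which of its rows holds it.

## 7 Conclusions

For a known design, we have determined the optimal sketch size up to logarithms for Huber regression and for every fixed $p\ge1$. The lower bounds concern worst-case distributions, so they are consistent with the gains that [LLV+20] observes on particular data sets. Our new upper bounds require exact knowledge of $A$ and use special decoders, and we make no claim about running time. For $p>2$, we do not know whether they can be attained by solving the sketched problem directly, or with $O(\log n)$ nonzero entries per column.

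## References

[AKO11] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

[AKPS19] D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.

[BIW22] P. Bartlett, P. Indyk, T. Wagner. Generalization bounds for data-driven numerical linear algebra. *COLT*, 2022.

[BLM89] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.

[BO13] V. Braverman, R. Ostrovsky. Generalizing the layering method of Indyk and Woodruff: recursive sketches for frequency-based vectors on streams. *APPROX*, 2013.

[CD21] X. Chen, M. Dereziński. Query complexity of least absolute deviation regression via robust uniform convergence. *COLT*, 2021.

[CP15] M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[EW26] E. N. Epperly, R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

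[Gan15] S. Ganguly. Taylor polynomial estimator for estimating frequency moments. *ICALP*, 2015.

[IVY19] P. Indyk, A. Vakilian, Y. Yuan. Learning-based low-rank approximations. *NeurIPS*, 2019.

[KLM+14] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014.

[KNPW11] D. Kane, J. Nelson, E. Porat, D. P. Woodruff. Fast moment estimation in data streams in optimal space. *STOC*, 2011.

[LLL+23] Y. Li, H. Lin, S. Liu, A. Vakilian, D. P. Woodruff. Learning the positions in CountSketch. *ICLR*, 2023.

[LLV+20] S. Liu, T. Liu, A. Vakilian, Y. Wan, D. P. Woodruff. On learned sketches for randomized numerical linear algebra. arXiv:2007.09890, 2020.

[LLW23] Y. Li, H. Lin, D. P. Woodruff. $\ell_p$-regression in the arbitrary partition model of communication. *COLT*, 2023.

[MMWY22] C. Musco, C. Musco, D. P. Woodruff, T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. *FOCS*, 2022.

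[MRWZ20] S. Mahabadi, I. Razenshteyn, D. P. Woodruff, S. Zhou. Non-adaptive adaptive sampling on turnstile streams. *STOC*, 2020.

[PeW25] S. Pettie, D. Wang. Sketching, moment estimation, and the Lévy–Khintchine representation theorem. *ITCS*, 2025.

[PPP21] A. Parulekar, A. Parulekar, E. Price. L1 regression with Lewis weights subsampling. *RANDOM*, 2021.

[PW11] E. Price, D. P. Woodruff. $(1+\varepsilon)$-approximate sparse recovery. *FOCS*, 2011.

[Sza76] S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[WY23] D. P. Woodruff, T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. *STOC*, 2023.

## A Missing Proofs

### A.1 Missing Proofs in Section 3

**Proof of Theorem 3.1.** Let $\phi(y,v)=\mathbb E\,G(y+\sqrt v\,g)$ for a standard Gaussian $g$. This function is smooth for $v>0$, is even in $y$, and satisfies $\phi_v=\phi_{yy}/2$.

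Gaussian convolution is injective on continuous functions of polynomial growth, and it maps the polynomials of degree at most two onto themselves. So $\phi(\cdot,1)$ is not such a polynomial. Since $\phi_{yv}=\phi_{yyy}/2$ is odd in $y$, there is $y_0$ with $\kappa=\phi_{yv}(y_0,1)>0$. Put
$$F(x,s)=\tfrac12\big[\phi(y_0-x,1+s)+\phi(y_0+x,1-s)\big].$$
Taylor expansion gives $F(x,s)-F(0,s)=-\kappa sx+O(s^2|x|+x^2)$. Hence there are constants such that, for all small $|s|$,
$$F(c_1s,s)\le F(0,s)-2c_2s^2,\qquad F(0,s)\le C_1/2.$$

*The instance.* Let $\delta^2=10C_1\varepsilon/c_2$. The design has $d$ blocks, and block $j$ consists of $2k$ copies of the row $e_j$. Draw $\theta\in\{\pm1\}^d$ uniformly. In block $j$, draw $k$ responses from $N(y_0,1+\delta\theta_j)$ and $k$ from $N(-y_0,1-\delta\theta_j)$, all independently.

Let $F_j$ be the average loss in block $j$. For large $k$, with probability $0.99$, every $j$ satisfies
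$$F_j(c_1\delta\theta_j)\le F_j(0)-c_2\delta^2,\qquad F_j(0)\le C_1.$$
By convexity, $F_j(x)\ge F_j(0)$ whenever $x\theta_j\le0$. A successful $\hat x$ therefore has the wrong sign in at most $\varepsilon C_1d/(c_2\delta^2)=d/10$ coordinates. This happens with probability at least $0.89$.

*Information.* If $\hat x$ were independent of $\theta$, that event would have probability $q\le\min\{1/2,e^{-0.32d}\}$. Data processing gives
$$I(\theta;Sb)\ge0.89\ln(1/q)-0.35\ge d/10.$$
Given $\theta$, the vector $Sb$ is Gaussian. Its mean does not depend on $\theta$, and its covariance has eigenvalues $1+\nu_l$ with $|\nu_l|\le\delta\le1/2$. Comparing with the Gaussian of the same mean and identity covariance,
$$I(\theta;Sb)\le\max_\theta\tfrac12\sum_{l\le m}\big(\nu_l-\ln(1+\nu_l)\big)\le m\delta^2/2.$$
Thus $m\ge d/(5\delta^2)=\Omega(d/\varepsilon)$. □

### A.2 Missing Proofs in Section 4

**Proof of Theorem 4.1.** Let $k=\lfloor(1600\varepsilon)^{-2}\rfloor$ and $N=dk$. Block $j$ of the design consists of $3k$ copies of $e_j$, grouped in triples. For each triple, independently draw $u$ uniformly from $[-4,-2]\cup[2,4]$ and a uniform sign $v$. Its responses are
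$$(u,\;6-u,\;-2)\ \text{ if }v=1,\qquad(6+u,\;-u,\;-2)\ \text{ if }v=-1.$$
Each response has magnitude at least $2$, and the three signs sum to $\sigma v$, where $\sigma=\mathrm{sign}(u)$. Regard $u,v,\sigma$ as vectors in $\mathbb R^N$, and let $T_j=\langle\sigma^{(j)},v^{(j)}\rangle$ be the inner product over block $j$.

For either loss, the cost of block $j$ is linear on $[-1,1]$ with slope $-T_j$. Also $\mathrm{OPT}\le16dk$. Let $\hat\theta_j\in\{\pm1\}$ be the sign of $\hat x_j$. By convexity,
$$\mathrm{cost}(\hat x)-\mathrm{OPT}\ge Z:=\tfrac12\sum_j\big(|T_j|-\hat\theta_jT_j\big).$$
We have $\mathbb EZ^2\le d^2k$. If the scheme fails with probability at most $0.1$, then Cauchy–Schwarz gives
$$\mathbb EZ\le16\varepsilon dk+\sqrt{0.1}\,d\sqrt k\le0.33\,d\sqrt k.\tag{A.1}$$

Write $b=Bu+w(v)$, where the matrix $B$ is fixed. Then $Sb$ is a function of $v$ and $Y=S'u$, where the $m'\le m$ rows of $S'$ form an orthonormal basis for the row space of $SB$.

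The differential entropy satisfies $h(Y)\le\frac{m'}2\ln(32\pi e)$. By Cauchy–Binet, some set $J$ of $m'$ columns has $\det(S'_J)^2\ge\binom N{m'}^{-1}$. Conditioning also on the coordinates of $u$ outside $J$ gives
$$h(Y\mid\sigma)\ge m'\ln2+\ln|\det S'_J|\ge-\tfrac{m'}2\ln(eN/m').$$
So $I(\sigma;Y)\le\frac{m'}2\ln(32\pi e^2N/m')$. This is at most $10^{-4}N$ if $m\le cN$.

Assume $m\le cN$. The signs $\sigma_i$ are independent, so Pinsker's inequality gives $\mathbb E\|\mathbb E[\sigma\mid Y]\|_2^2\le2\cdot10^{-4}N$. Since $v$ is independent of $(\sigma,Y)$,
$$\mathbb E\sum_j\hat\theta_jT_j\le\sum_j\mathbb E\big|\langle\mathbb E[\sigma^{(j)}\mid Y],v^{(j)}\rangle\big|\le\sqrt{2\cdot10^{-4}\,dN}\le0.015\,d\sqrt k.$$
Khintchine's inequality [Sza76] gives $\mathbb E|T_j|\ge\sqrt{k/2}$. Hence $\mathbb EZ\ge0.34\,d\sqrt k$, which contradicts (A.1). □

**Proof of Theorem 4.2.** The measurements $A^\top b$ give a least-squares solution $x_2$. Another $O(1)$ Gaussian rows estimate $\rho=\|b-Ax_2\|_2$ within a factor $2$, with probability $0.99$. We also include the $\ell_1$ sample of Fact 2.3. The estimate identifies a valid case among the following three.

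*Case $\rho\le1$.* All residuals lie in $[-1,1]$, so the Huber gradient vanishes at $x_2$. Return $x_2$.

*Case $\rho\ge n/\varepsilon$.* Every $x$ has $\ell_1$ cost at least $n/\varepsilon$, and its Huber cost differs from this by at most $n/2$. Return the $\ell_1$ solution.

*Case $1/4\le\rho\le4n/\varepsilon$.* Now $\mathrm{OPT}\ge1/32$, and an optimum satisfies $\|A(x-x_2)\|_2\le\mathrm{poly}(n/\varepsilon)$. An $(\varepsilon/\sqrt n)$-net of this ball in the column space of $A$ has $(n/\varepsilon)^{O(d)}$ points. One of them costs at most $\mathrm{OPT}+\varepsilon$. It remains to estimate the cost of every net point within a factor $1\pm O(\varepsilon)$.

We have $H=f_+-f_-$, where
$$f_\pm(y)=\frac2\pi\int_0^\infty(1-\cos\omega y)\,\frac{\max\{\pm\sin\omega,0\}}{\omega^3}\,d\omega.$$
To check this, differentiate and use $\int_0^\infty\omega^{-2}\sin(\omega y)\sin\omega\,d\omega=\frac\pi2\min\{y,1\}$ for $y\ge0$.

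Splitting the integral at $1$ and $1/|y|$ gives $f_\pm(y)\le CH(y)\ln(e+1/|y|)$. Residuals smaller than $1/n$ contribute $O(1)$ in total. So the sums $\Phi_\pm(x)=\sum_if_\pm(b_i-\langle a_i,x\rangle)$ satisfy
$$1+\Phi_\pm(x)\le C\ln(2n)\,\mathrm{cost}(x).$$

By the Lévy–Khintchine theorem, $e^{-sf_\pm}$ is a characteristic function for each $s>0$. A row $\xi$ with independent entries of that law satisfies $\mathbb E\cos\langle\xi,b-Ax\rangle=e^{-s\Phi_\pm(x)}$. Let $\eta=\varepsilon/\ln(2n)$. Take $O(d\eta^{-2}\log(n/\varepsilon))$ such rows for each sign and each $s=1,\frac12,\frac14,\dots,1/\mathrm{poly}(n/\varepsilon)$. By Hoeffding's inequality, with probability $0.99$ all these expectations are estimated within $\eta$ at all net points.

For each point and sign, use the largest $s$ whose estimate is at least $1/4$. Either $s=1$ or $s\Phi_\pm\ge1/2$. Taking logarithms therefore recovers $\Phi_\pm$ within $O(\eta(1+\Phi_\pm))=O(\varepsilon\,\mathrm{cost}(x))$. Rescaling $\varepsilon$ completes the proof. □

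### A.3 Missing Proofs in Section 5

**Proof of Lemma 5.2.** Rescale the rows of $(A,b)$ as in Fact 2.4, so that costs are expectations over $\mu$. If $\mathrm{OPT}=0$, that fact proves the claim. Otherwise let $r$ be the optimal residual, normalized so that $\mathbb E|r|^p=1$. Optimality gives $\mathbb E\,\psi(r)a=0$.

In this proof only, set
$$t=\varepsilon^{1/p},\quad h=(100N)^{1/p},\quad\bar r=r\,\mathbf 1[|r|\le h],\quad Q=\mathbb E\,(|\bar r|^{p-2}+t^{p-2})aa^\top,\quad\eta=dt^{2-p}/h^2.$$
Every row satisfies $\|a\|_{Q^{-1}}^2\le dt^{2-p}=\eta h^2$. The choice of $N$ gives $\eta\le c\varepsilon/\log_2(2d)$, with $c$ as small as we wish. Each of the following events has probability at least $0.99$.

1. $\hat{\mathbb E}|r|^p\le100$.
2. No sampled row has $|r|>h$.
3. The conclusion of Fact 2.4 holds.
4. The sample version of $Q$ is at least $Q/2$. This follows from Fact 2.2, since each summand, normalized by $Q$, has norm at most $2\eta h^p=200\eta N$.
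5. $\|\hat{\mathbb E}\,\psi(\bar r)a\|_{Q^{-1}}^2=O(\varepsilon)$. Indeed, the mean is $-\mathbb E\,\psi(r)\mathbf 1[|r|>h]\,a$, whose norm is at most $\sqrt\eta$. The variance is at most $\eta h^p/N=100\eta$.

Assume all five. Let $x^*+v$ be a $(1+\varepsilon)$-approximation for the sample, where $x^*$ is the true optimum. Put $f=\langle a,v\rangle$ and $\hat D=\hat{\mathbb E}(|r|^{p-2}f^2+|f|^p)$. By (2.1) and events 1, 2, 4 and 5,
$$c_0\hat D\le100\varepsilon+C\sqrt\varepsilon\,\|v\|_Q,\qquad\|v\|_Q^2\le2(\hat D+\varepsilon).$$
Thus $\hat D$ and $\|v\|_Q^2$ are $O(\varepsilon)$. By event 3, so is $\mathbb E|f|^p$. Finally,
$$\mathbb E\,|r|^{p-2}\mathbf 1[|r|>h]f^2\le h^{-2}\max f^2\le\eta\|v\|_Q^2.$$
The upper bound in (2.1) now shows that the true excess cost is $O(\varepsilon)$. □

**Proof of Lemma 5.4.** For a positive definite $M\succeq M_0$, put $\kappa_i=a_i^\top M^{-1}a_i$ and $u_i=M^{-1}a_i/\kappa_i$. Then
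$$u_i^\top a_i=1,\qquad\sum_jz_j^2(u_i^\top a_j)^2\le1/\kappa_i.\tag{A.2}$$

*Step 1: the Gram matrix.* We find $M$ with $M_\gamma\preceq M\preceq192M_\gamma$ for some $0<\gamma\le2^{-L}\|z\|_\infty$. We use the decreasing regularization of [KLM+14], with precision sampling [AKO11].

One Gaussian measurement $\langle g,z\rangle$ detects $z=0$, in which case we return $J=\emptyset$. Otherwise $\Gamma=2^L|\langle g,z\rangle|$ lies in $[\|z\|_\infty,4^L\|z\|_\infty]$, except with probability $O(2^{-L})$. Start with $\gamma=\Gamma$ and $M=2\Gamma^2A^\top A$. We halve $\gamma$ a total of $3L$ times, each time using fresh measurements as follows.

Let $\theta=c/L$. Draw $U_j$ uniformly from $(0,1)$ and put $z'_j=z_j/\sqrt{U_j}$. In each of $O(L)$ repetitions, hash $[n]$ into $B=O(L^2)$ buckets with random signs $\xi_j$. Each bucket stores $\sum_j\xi_jz'_ja_j$ over its members. Estimate $z'_i$ by $\xi_iu_i^\top Y$, where $Y$ is the content of its bucket, and let $\hat z_i$ be the median estimate.

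Fix $i$ and let $\beta_j=\kappa_iz_j^2(u_i^\top a_j)^2$, so that $\sum_j\beta_j\le1$. The sum $\sum_j\min\{1,\beta_j/U_j\}$ has mean at most $2+\ln n$. By the Chernoff bound it is $O(L)$, except with probability $4^{-L}$. In that case, $i$ collides with some $j$ having $\beta_j>U_j$ with probability $O(L/B)$. The other indices contribute mean squared error $O(L/(B\kappa_i))$. Taking medians, we obtain, except with probability $O(2^{-L})$,
$$\kappa_i(\hat z_i-z'_i)^2\le\theta/4\quad\text{for all }i.\tag{A.3}$$

Define
$$w_i=\mathbf 1[\kappa_i\hat z_i^2\ge\theta]\max\{U_i\hat z_i^2,\theta/\kappa_i\},\qquad V_i(s)=\mathbf 1[\kappa_iz_i'^2\ge s]\max\{z_i^2,s/\kappa_i\}.$$
The decoder knows $w_i$, and (A.3) gives $V_i(4\theta)/4\le w_i\le4V_i(\theta/4)$.

The variables $V_i(s)$ are independent with mean $z_i^2$, and are deterministic when $\kappa_iz_i^2\ge s$. The matrices $(V_i(s)-z_i^2)M^{-1/2}a_ia_i^\top M^{-1/2}$ have norm at most $s$ and total variance at most $s$. By Fact 2.2, for $s\in\{\theta/4,4\theta\}$ their sum has norm at most $1/384$, except with probability $O(2^{-L})$.

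Hence $\sum_i(V_i(s)+\gamma^2)a_ia_i^\top$ lies between $\frac12M_\gamma$ and $\frac32M_\gamma$. The matrix $8\sum_i(w_i+\gamma^2)a_ia_i^\top$ then lies between $M_\gamma$ and $48M_\gamma$, and so between $M_{\gamma/2}$ and $192M_{\gamma/2}$. It is the next $M$. In total we use $O(dL^4)$ measurements, none of which depends on $M$.

*Step 2: the set $J$.* Use the final $M$, and let $c_1=1/768$. Let $y_i$ be the average of $O(L)$ independent copies of $\xi_iu_i^\top\sum_j\xi_jz_ja_j$, with random signs $\xi_j$. By (A.2) and Hoeffding's inequality, $\kappa_i(y_i-z_i)^2\le c_1/16$ for all $i$, except with probability $2^{-L}$.

Set $J=\{i:\kappa_iy_i^2\ge c_1\}$. An exposed index has $\kappa_iz_i^2\ge2c_1$. Properties 1 and 2 follow.

*Step 3: unbiased estimates.* We use a Taylor estimator with complex signs, following [KNPW11, Gan15]. Take independent uniform fourth roots of unity $\xi_j$. A complex measurement counts as two real ones. Let $\zeta_i$ be the average of $16/c_1$ independent copies of $\bar\xi_iu_i^\top\sum_j\xi_jz_ja_j$. For $i\in J$, it has mean $z_i$ and variance at most $y_i^2/16$.

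Distinct $\zeta_i,\zeta_{i'}$ are uncorrelated. Their covariance is a combination of terms $\mathbb E[\bar\xi_i\xi_j\xi_{i'}\bar\xi_{j'}]$ with $j\ne i$ and $j'\ne i'$. In each term $\xi_i$ has exponent $-1$ or $-2$, so the term vanishes.

Put $D_i=\zeta_i/y_i-1$, so that $\mathbb E|D_i|^2\le1/4$. Take independent copies $D^{(1)},D^{(2)},\dots$ of this vector. Take independent integers $N_i\ge0$ with $\Pr[N_i\ge k]=2^{-k}$, and set
$$\varphi_i=\psi(y_i)\sum_{k=0}^{N_i}2^k\binom{p-1}k\prod_{s=1}^kD_i^{(s)}.$$
The $k$-th term, including its indicator, has $L^2$ norm at most $C2^{-k/2}|\psi(y_i)|$. This gives the second-moment bound. The binomial series gives $\mathbb E\varphi_i=\psi(y_i)(z_i/y_i)^{p-1}=\psi(z_i)$. For $i\ne i'$, the expectation of $\varphi_i\bar\varphi_{i'}$ factorizes term by term.

The sketch stores $2L$ copies of $D$, which is enough except with probability $n4^{-L}$. To define the triple in the lemma, allow unlimited copies. If Step 1 fails, substitute $M=M_\gamma$ with $\gamma=2^{-L}\|z\|_\infty$. If Step 2 fails, substitute $y=z$. □

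**Proof of Lemma 5.5.** Change coordinates so that $Q=I$. Then $\sum_js_j^{p-2}\langle u,a_j\rangle^2=\|u\|^2$ for all $u$. The weight of index $i$ in the lemma is $\omega_i=|r_i|^{2p-2}\|a_i\|^2$, so we may ignore indices with $r_i=0$.

The regularizer in the definition of exposure satisfies $\gamma^2\le4^{-L}\|r\|_p^2\le\rho t^2$. By Cauchy–Schwarz, $i$ is exposed if some $u$ with $\langle u,a_i\rangle=1$ satisfies
$$E_i(u):=\sum_{j\in X\setminus\{i\}}r_j^2\langle u,a_j\rangle^2+\rho t^2\sum_j\langle u,a_j\rangle^2\le r_i^2.$$

*Case $p\ge4$.* Take $u=a_i/\|a_i\|^2$. Since $r_j^2+t^2\le2t^{4-p}s_j^{p-2}$, we have $\mathbb EE_i(u)\le2\rho t^{4-p}/\|a_i\|^2$. By Markov's inequality, index $i$ contributes at most
$$2\rho|r_i|^p(|r_i|/t)^{p-4}\le2\rho\Lambda|r_i|^p.$$

*Case $2<p<4$.* Order the rows so that $|r_1|\ge|r_2|\ge\cdots$. Apply Gram–Schmidt to $(a_j)_{j\in X}$ in this order. This gives orthogonal vectors $o_j$, each of norm $1$ or $0$. Let $\Pi_i$ project onto the span of the $o_j$ with $j<i$. Call $i$ *blocked* if $\|\Pi_ia_i\|^2>\|a_i\|^2/2$. Then
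$$\sum_{i\text{ blocked}}\omega_i\le2\sum_{j\in X}\sum_{i>j}|r_i|^{2p-2}\langle o_j,a_i\rangle^2\le2\sum_{j\in X}|r_j|^p\sum_is_i^{p-2}\langle o_j,a_i\rangle^2\le2\sum_{j\in X}|r_j|^p.$$
The expectation of the right side is $2\rho\|r\|_p^p$.

Now condition on $X\cap[i-1]$, and suppose that $i$ is not blocked. Take
$$u=(I-\Pi_i)a_i\big/\|(I-\Pi_i)a_i\|^2.$$
This vector is orthogonal to all earlier sampled rows, and $\|u\|^2\le2/\|a_i\|^2$. We have $r_j^2\le s_i^{4-p}s_j^{p-2}$ for $j>i$, and $t^2\le s_i^{4-p}s_j^{p-2}$ for all $j$. So the conditional mean of $E_i(u)$ is at most $4\rho s_i^{4-p}/\|a_i\|^2$.

By Markov's inequality, this case contributes at most $4\rho|r_i|^{2p-4}s_i^{4-p}\le4\rho s_i^p$ for index $i$. Since $\sum_is_i^p\le2\|r\|_p^p$, the total is at most $10\rho\|r\|_p^p$. □

**Proof of Proposition 5.3.** Start at the least-squares solution, computed from $A^\top b$. Its cost is at most $n^{p/2}\mathrm{OPT}$. Run Algorithm 1 for $O(L)$ rounds. Each round uses $KL$ extractions, which gives the stated number of rows.

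We analyze an ideal process. It uses the triples of Lemma 5.4, and it adds a last level $J_L=X_L$ with exact values $y_i=r_i$ and $\varphi_i=\psi(r_i)$. That level is empty except with probability $n2^{-L}$.

Fix a round. If $r=0$, the step is zero. Otherwise let $R=\|r\|_p^p$ and $q=\sum_i\psi(r_i)a_i$, and use the notation (5.1).

*The weights.* Consider one repetition. Let $I_{i\ell}$ indicate that $i\in X_\ell\setminus(J_0\cup\dots\cup J_\ell)$. Let $\sigma_{i\ell}=\pm1$ be the fair coin that decides whether $i$ survives to the next level. Then
$$W_i=1+\sum_{\ell<L}2^\ell\sigma_{i\ell}I_{i\ell}.$$
The coins $\sigma_{i\ell}$ are independent of each other and of all sets up to level $\ell$. So the $W_i$ have mean $1$ and are pairwise uncorrelated. Moreover,
$$\mathbb EW_i^2\le1+\sum_{\ell<L}2^\ell\Pr\big[i\text{ is not exposed in }r_{X_\ell\cup\{i\}}\big].$$
Lemma 5.5 and $\lambda_i\le1$ yield
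$$\sum_i|r_i|^p\lambda_i\,\mathbb EW_i^2\le11\Lambda LR.\tag{A.4}$$

*The gradient.* By property 3 of Lemma 5.4, the variables $W_i\varphi_i$ are uncorrelated. They have mean $\psi(r_i)$ and second moment at most $C\psi(r_i)^2\,\mathbb EW_i^2$. Therefore
$$\mathbb E\hat q=q,\qquad\mathbb E\|\hat q-q\|_{Q^{-1}}^2\le C\Lambda LR/K\le\varepsilon R.\tag{A.5}$$

*The curvature.* Call $i$ *good* if $\lambda_i\mathbb EW_i^2\le T:=11\Lambda L/\varepsilon$. By (A.4), the other indices have total $\sum|r_i|^p\le\varepsilon R$.

Let $Z=\sum_{i\text{ good}}W_i|r_i|^{p-2}a_ia_i^\top$. In coordinates where $Q=I$, we have $Z\succeq0$ and $\mathbb EZ\preceq I$. Since the weights are uncorrelated, $\mathbb E(Z-\mathbb EZ)^2\preceq TI$. Apply Fact 2.2 to the $K$ copies of $\mathbb EZ-Z$. Since $|2y_i|\ge|r_i|$, we obtain
$$\hat Q\succeq\mathbb EZ-Q/2$$
except with probability $2^{-L}$. If this fails, the ideal process adds $Q$ to $\hat Q$. Since $|2y_i|\le3|r_i|$, we also have $\mathbb E\hat Q\preceq CQ$.

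For every $v$, with $f=Av$,
$$v^\top(Q-\mathbb EZ)v\le\sum_{i\text{ not good}}|r_i|^{p-2}f_i^2+t^{p-2}\|f\|_2^2\le2\varepsilon R+2\|f\|_p^p.$$
Consequently
$$\|v\|_Q^2\le4P(v)+4\varepsilon R.\tag{A.6}$$

*Progress.* Combine (2.1) and (A.6) with $p|\langle\hat q-q,v\rangle|\le p^2\|\hat q-q\|_{Q^{-1}}^2+\|v\|_Q^2$. For all $v$,
$$\mathrm{cost}(x+v)-R\le\big[-p\langle\hat q,v\rangle+5(C_0+1)P(v)\big]+C\big(\|\hat q-q\|_{Q^{-1}}^2+\varepsilon R\big).\tag{A.7}$$
The algorithm minimizes the bracket.

Let $x+v^*$ be optimal, and put $f^*=Av^*$, $\Delta=R-\mathrm{OPT}$ and $D=\sum_i(|r_i|^{p-2}f_i^{*2}+|f_i^*|^p)$. By (2.1), $p\langle q,v^*\rangle\ge\Delta+c_0D$. Also $\|v^*\|_Q^2\le D+\varepsilon R$. For a small enough constant $\alpha\in(0,1)$, the expectation of the bracket at $v=\alpha v^*$ is therefore at most
$$-\alpha(\Delta+c_0D)+C\alpha^2(D+\varepsilon R)\le-\alpha\Delta+C\varepsilon R.$$
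By (A.5), (A.7) and $R=\Delta+\mathrm{OPT}$, the next gap $\Delta'$ satisfies
$$\mathbb E\Delta'\le(1-\alpha/2)\Delta+C\varepsilon\,\mathrm{OPT}.$$

After $O(L)$ rounds the expected gap is $O(\varepsilon\,\mathrm{OPT})$. Markov's inequality and a rescaling of $\varepsilon$ give success probability $0.99$ for the ideal process. The real process differs from it with probability $O(LK(L^2+n)2^{-L})$. This is at most $0.01$ when the constant in $L$ is large. □

**Proof of Theorem 5.1.** For the upper bound, apply Proposition 5.3 to the sample of Lemma 5.2. For $p\le4$ we have $\Lambda=1$. For $p\ge4$ we have $\Lambda=\tilde O((\sqrt d/\varepsilon)^{p-4})$.

It remains to prove the lower bound for $p>4$. Let $h=\sqrt d/(4\varepsilon)$ and $b=g+\theta he_i$. Here $g$ is a standard Gaussian vector, $i\in[n]$ is uniform, and $\theta$ is a uniform sign. Choosing the entries of $A$ at random shows that some $A\in\{\pm1\}^{n\times d}$ satisfies
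$$\mathbb E\sum_{j\ne i}\big|g_j-\theta\langle a_j,a_i\rangle/\sqrt d\big|^p\le C_1n,$$
where $C_1$ depends only on $p$. Take $n=\lfloor\sqrt d\,(h/2)^{p-1}/(200C_1)\rfloor$.

With probability $0.98$, the displayed sum is at most $100C_1n$ and $\beta=\theta b_i$ lies in $[h/2,2h]$. The point $\theta a_i/\sqrt d$ then shows that
$$\mathrm{OPT}\le(\beta-\sqrt d)^p+\tfrac12\sqrt d\,\beta^{p-1}\le\beta^p\Big(1-\frac{\sqrt d}{2\beta}\Big)\le(1-\varepsilon)\beta^p.$$
A successful $\hat x$ costs less than $\beta^p$, so $\theta\langle a_i,\hat x\rangle>0$. Thus $\theta$ can be recovered from $(i,Sb)$ with probability at least $0.88$.

Given $i$ and $\theta$, the law of $Sb$ is $N(\theta hSe_i,I)$. The two laws for $\theta=\pm1$ are at total variation distance at most $h\|Se_i\|_2$. Since $\mathbb E_i\|Se_i\|_2^2=m/n$, the recovery probability is at most $\frac12+\frac12h\sqrt{m/n}$. Hence
$$m\ge n/(2h^2)=\Omega(d^{p/2-1}/\varepsilon^{p-3}).\qquad\square$$

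### A.4 Missing Proofs in Section 6

**Proof of Theorem 6.1.** Let $\alpha=8\varepsilon$, $C_1=1000p^{p/2}$ and $n=\lfloor d^{p/2}/(C_1\alpha^{p-1})\rfloor$. There are unit vectors $a_1,\dots,a_n\in\{\pm d^{-1/2}\}^d$ with the following properties.

1. For $99\%$ of the indices $i$, $\sum_{j\ne i}|\langle a_j,a_i\rangle|^p\le C_1nd^{-p/2}$.
2. $|\langle a_i,a_j\rangle|\le\eta:=\sqrt{6\ln n/d}$ for all $i\ne j$.
3. $A^\top A\succeq\frac n{2d}I$.

Indeed, for random signs each property holds with probability at least $0.9$. The first uses the Khintchine and Markov inequalities, the second uses Hoeffding's inequality, and the third uses Fact 2.2.

Let $b=he_i+g$, where $i$ is uniform, $g$ is standard Gaussian, and $\ln h$ is uniform on $[\ln R,2\ln R]$. The parameter $R\ge100$ is chosen below.

*A good solution points toward $a_i$.* If $i$ satisfies property 1, then
$$\|e_i-\alpha Aa_i\|_p^p\le(1-\alpha)^p+\alpha\le1-4\varepsilon.$$
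Choose $R$ large in terms of $n$ and $\varepsilon$. Then, with probability $0.99$, $\|g\|_p/h$ is so small that for such $i$ and any successful $\hat x$, the point $x=\hat x/h$ satisfies $\|e_i-Ax\|_p^p\le1-2\varepsilon$.

Use $|1-y|^p\ge1-py$, followed by property 3 and Hölder's inequality:
$$p\langle a_i,x\rangle\ge2\varepsilon+\sum_{j\ne i}|\langle a_j,x\rangle|^p\ge2\varepsilon+n(4d)^{-p/2}\|x\|_2^p\ge2\varepsilon+c\,\varepsilon^{1-p}\|x\|_2^p.$$
The right side is $\Omega(\|x\|_2)$, whether $\|x\|_2\le\varepsilon$ or not. So, with probability at least $0.88$, the output *points toward $i$*, meaning that $\hat x\ne0$ and $\langle a_i,\hat x\rangle\ge c_1\|\hat x\|_2$ for a constant $c_1>0$.

If one vector points toward $k$ indices, then property 2 gives $kc_1\le\sqrt{k+k^2\eta}$. The assumption on $d$ ensures that $\eta\le c_1^2/2$. Hence $k\le2/c_1^2$.

*A bucket does not identify $i$.* We may assume $S\ne0$. Delete the zero rows of $S$ and normalize the others. Column $i$ is then $v_ie_{\beta(i)}$ with $|v_i|\le1$, and $Sb=g'+ze_{\beta(i)}$. Here $g'$ is standard Gaussian and $z=hv_i$. Replacing $z$ by $0$ when $|z|<1/R$ changes the law of $Sb$ by at most $0.01$ in total variation.

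Let $\nu$ be the equal mixture of three laws: the point mass at $0$, the log-uniform law on $[1/R,R^2]$, and its reflection. For every $i$, the modified law of $z$ is at most $9\nu$. Writing $\hat x(\cdot)$ for the decoder,
$$0.87\le\frac9n\sum_{\beta\le m}\mathbb E_{g',\,z\sim\nu}\,\#\{i:\hat x(g'+ze_\beta)\text{ points toward }i\}\le\frac{18m}{c_1^2n}.$$
Therefore $m=\Omega(n)=\Omega(d^{p/2}/\varepsilon^{p-1})$. □
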